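# Dividing and Merging Runs of Sequential Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Monte Carlo (SMC) can be run as one large particle system, which has a small bias, or as several independent small ones, which parallelize and come with error bars. We show that this choice can be made after the simulation. We consider a fixed Bernoulli survival test followed by multinomial resampling, which covers classical and asymmetric SMC. The weights and moves of the resampled particles may be tuned on the population, provided that the tuning is Lipschitz and its likelihood ratios are computable and satisfy an exponential moment bound.

For a fixed horizon, we give a linear-time procedure that only discards and relabels particles. It converts independent runs with $N$ particles in total into independent runs of other prescribed sizes, at the loss of $o(N)$ particles, as soon as every run has $\gg\log^5N$ particles. The total variation error, for states and genealogies together, is smaller than any power of $1/N$.

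Hence one run consistently estimates the limit law, Gaussian or not, of any of its statistics that converges at a known polynomial rate. Conversely, small runs that never communicate reproduce a fully interacting one. For non-adaptive models with an exponentially stable Feynman-Kac semigroup, the required run size grows only quadratically with the horizon, up to logarithms.

## 1 Introduction

An SMC algorithm approximates a flow of probability measures by a population of particles that are repeatedly selected and mutated [DM04]. In the asymmetric version introduced by Du [Du], each particle first takes a survival test. Survivors move with one kernel, and the vacant slots are filled by resampled particles that move with another.

The simplest way to assess the error is to repeat the simulation, but this divides the budget. Chan and Lai [CL13] showed that the genealogy of a single run suffices to estimate the asymptotic variance. Their method was developed in [LW18, OD19], extended in [DG21] to adaptive algorithms whose tuning leaves the asymptotic variance unchanged, and extended in [Du] to asymmetric resampling. Recently, [CHR26] used it to estimate the variance under other choices of weights. These works all start from a formula for the variance and estimate its terms.

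Two difficulties are raised in [Du].

- The author hopes that genealogies provide a universal method of variance estimation. He notes, however, that his estimators fail when adaptation changes the asymptotic variance, and for the adaptive tempering of [BJKT16].
- Since SMC is biased, averaging many small parallel runs does not replace a large one. For the classical algorithm, one can weight each run by its unbiased estimate of the normalizing constant; see [VDDM15, WLH16] for this and related schemes. For asymmetric and adaptive algorithms, that estimate is itself biased.

We treat both difficulties with one theorem, which uses no variance formula. A single run contains independent runs of the same algorithm, and independent runs together contain a single large one. In both directions, almost all the particles are used, and the runs can be found without simulating the model again.

Propagation of chaos [DM04, Chapter 8] does not give this, since it concerns $o(N)$ particles. The families of all $N$ initial particles are far from independent, because their sizes sum to $N$ in every generation. The closest analogue we know is nested sampling with exact independent draws, whose runs can be merged and decomposed [Ski06, HHHL18].

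Grouping particles by initial ancestor goes back at least to [CL13, SCK14], and Poisson offspring numbers are used in [CMN21]. Our tools are Poisson thinning [LP17], rejection sampling, and a preliminary estimate from a small part of the data, as in proofs of asymptotic equivalence of experiments [Nus96]. The step from independent copies to confidence intervals is the subsampling argument of [PR94].

### 1.1 Main results

The algorithm and Assumptions 1–4 are given in Section 2. For the algorithm of [Du], Assumptions 1–3 reduce to $0<\eta_p(G_p)<1$. For adaptive algorithms, they also require Lipschitz tuning and well-behaved likelihood ratios. Assumption 4 is an exponential stability condition for non-adaptive models.

A *run* is the full record of a simulation up to the horizon $n\ge1$: states, genealogy and survival history.

**Theorem 1.1.** *Suppose that Assumptions 1–3 hold. Let $0<\varepsilon\le1/2$. Consider independent runs of sizes $N_1,\dots,N_J$ with sum $N$, and target sizes $N'_1,\dots,N'_K$ with sum at most $(1-\varepsilon)N$. Put*
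$$m:=\min\{N_1,\dots,N_J,N'_1,\dots,N'_K,\varepsilon N\}.$$
*Algorithms 1–3 return either a failure symbol or $K$ disjoint relabelled subforests of the input. The total variation distance between the law of this output and the law of independent runs of sizes $N'_1,\dots,N'_K$ is at most*
$$CnN\exp\left\{-c\left(\frac{\varepsilon^2m}{n^2}\right)^{1/5}\right\}.\tag{1}$$
*The constants $C,c>0$ depend only on the model and on $n$. Under Assumption 4, they depend only on the constant $L$ of that assumption.*

The procedure never samples from the initial law or from a mutation kernel. Apart from recomputing the tuning parameters, its expected cost is $O(nN)$ operations and function evaluations. For a non-adaptive algorithm, it reads only the recorded weights and survival probabilities, the genealogy and the survival history.

The case $J=1$ gives inference from one run.

**Theorem 1.2.** *Fix $n$ and suppose that Assumptions 1–3 hold. Let $T_N$ be a real statistic of the run of size $N$ such that $N^h(T_N-T_\infty)$ converges in law to $\mathcal L$, for constants $h>0$ and $T_\infty$. Let $K=K_N\to\infty$ and $N'=\lfloor N/(2K)\rfloor$, with $N'/\log^5N\to\infty$. Extract $K$ runs of size $N'$, with $\varepsilon=1/2$, and let $T^{(1)},\dots,T^{(K)}$ be the corresponding values of $T_{N'}$.*

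*(i) The empirical law of the numbers $(N')^h(T^{(k)}-T_N)$ converges weakly to $\mathcal L$, in probability. If $\mathcal L$ has no atoms and $\hat q_\alpha$ denotes the empirical $\alpha$-quantile, then for $0<\alpha<1$,*
$$\mathbf P\left(T_N-N^{-h}\hat q_{1-\alpha/2}\le T_\infty\le T_N-N^{-h}\hat q_{\alpha/2}\right)\longrightarrow1-\alpha .$$

*(ii) If $h=1/2$ and $T_N$ is $\eta_n^N(f)$ or $\gamma_n^N(f)$ with $f$ bounded, then $N'$ times the sample variance of the $T^{(k)}$ converges in probability to the variance of $\mathcal L$.*

The case $K=1$ gives parallel computation without communication during the simulation.

**Theorem 1.3.** *Fix $n$ and suppose that Assumptions 1–3 hold. Consider independent runs with $N\to\infty$ particles in total, each with at least $s$ particles, where $s/\log^5N\to\infty$. There is $N'=(1-o(1))N$ such that the merged output is within total variation distance $o(N^{-A})$ of one run of size $N'$, for every $A>0$.*

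### 1.2 Notation

For a measure $\mu$, a kernel $Q$ and a function $f$, the symbols $\mu(f)$, $\mu Q$ and $Qf$ have their usual meaning. We write $\|f\|$ for the supremum norm. State spaces are Polish, and all maps are jointly measurable.

We use the norm $\|Y\|_\psi:=\inf\{s>0:\mathbf E\,e^{Y^2/s^2}\le2\}$. It satisfies $\mathbf P(|Y|>t)\le2e^{-t^2/\|Y\|_\psi^2}$. Conversely, a tail bound $4e^{-t^2/s^2}$ implies that $\|Y\|_\psi$ is at most a universal multiple of $s$.

The constants $C,c$ may change from line to line, with the dependence stated in Theorem 1.1.

## 2 SMC framework

### 2.1 Setting

Fix spaces $E_0,\dots,E_n$, an initial law $\eta_0$, and a separable metric space $(\mathsf T,d)$ of tuning parameters with a given point $\theta_{-1}$. For $0\le p<n$, we are given:

- a survival probability $S_p:E_p\to[0,1]$ and a Markov kernel $\dot M_{p+1}$ from $E_p$ to $E_{p+1}$;
- potentials $G_{p,\theta}:E_p\to[0,1]$ and Markov kernels $\mathring M_{p+1,\theta}$, for $\theta\in\mathsf T$;
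- a tuning rule $\Theta_p$, which maps a parameter and a probability measure on $E_p$ to a parameter.

We write
$$\dot Q_{p+1}:=S_p\dot M_{p+1},\qquad \mathring Q_{p+1,\theta}(x,dy):=G_{p,\theta}(x)\mathring M_{p+1,\theta}(x,dy)=k_{p,\theta}(x,y)\,\nu_p(x,dy),$$
where the reference kernel $\nu_p$ does not depend on $\theta$. Our procedure may evaluate $S_p$, $G_{p,\theta}$, $\Theta_p$ and $k_{p,\theta}$. It has no access to $\eta_0$, $\dot M_{p+1}$ or $\nu_p$.

The model is *non-adaptive* if $\mathsf T$ is a single point. In that case we drop $\theta$ and take $k_p(x,y)=G_p(x)$.

**Definition 2.1.** The *controls* $z_p=(\theta_p,\lambda_p)$ of a sequence of probability measures $(\mu_p)$ are
$$\theta_p:=\Theta_p(\theta_{p-1},\mu_p),\qquad\lambda_p:=\frac{\mu_p(1-S_p)}{\mu_p(G_{p,\theta_p})}.$$
For $z=(\theta,\lambda)$, the *birth kernel* is $\Lambda_p^z:=\lambda\mathring Q_{p+1,\theta}$. Its density with respect to $\nu_p$ is $a_p^z:=\lambda k_{p,\theta}$.

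By the choice of $\lambda_p$, the measure $\mu_p(\dot Q_{p+1}+\Lambda_p^{z_p})$ is a probability. The limit flow $(\eta_p)$ and its controls $z_p^*=(\theta_p^*,\lambda_p^*)$ are defined recursively by
$$\eta_{p+1}:=\eta_p\bar Q_{p+1},\qquad\bar Q_{p+1}:=\dot Q_{p+1}+\Lambda_p^{z_p^*}.$$
We put $\bar Q_{p,q}:=\bar Q_{p+1}\cdots\bar Q_q$, which is the identity when $p=q$.

### 2.2 Interacting particle system

A run of size $N$ starts from independent particles $X_0^1,\dots,X_0^N$ with law $\eta_0$. Let $\eta_p^N$ be the empirical measure of generation $p$, and let $z_p$ be the corresponding control. The slots are updated conditionally independently.

(i) With probability $S_p(X_p^i)$, slot $i$ receives a *survivor* $X_{p+1}^i\sim\dot M_{p+1}(X_p^i,\cdot)$, whose parent is particle $i$.

(ii) Otherwise it receives a *newborn*. A parent $j$ is chosen with probability proportional to $G_{p,\theta_p}(X_p^j)$, and $X_{p+1}^i\sim\mathring M_{p+1,\theta_p}(X_p^j,\cdot)$.

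As usual, $\gamma_n^N(f):=\eta_n^N(f)\prod_{p<n}\eta_p^N(G_{p,\theta_p})$.

For any population with empirical measures $\mu_p$ and controls $z_p$, define
$$D_p(z):=d(\theta,\theta_p^*)+|\log(\lambda/\lambda_p^*)|,\qquad\Delta_p:=D_p(z_p)+|\mu_p(S_p)-\eta_p(S_p)|.$$
A population *stops* at step $p$ if it is empty or if $\mu_p(G_{p,\theta_p})=0$. Later generations are then empty, with empirical measure zero. We set $z_q=(\theta_{-1},0)$ and $\Delta_q=\infty$ for $q\ge p$.

### 2.3 Assumptions and concentration

The following conditions are required for all $0\le p<n$, with a constant $L\ge2$.

**Assumption 1.** We have $\eta_p(G_{p,\theta_p^*})>0$ and $\eta_p(S_p)<1$.

**Assumption 2.** There is a finite set $\mathcal Z_p$ of bounded functions such that $d(\Theta_p(\theta,\mu),\theta_p^*)\le Lw$ whenever
$$w:=d(\theta,\theta_{p-1}^*)+\sum_{\zeta\in\mathcal Z_p}|\mu(\zeta)-\eta_p(\zeta)|\le1/L .$$

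**Assumption 3.** There is a function $H_p\ge1$ on $E_p\times E_{p+1}$ such that
$$\sup_x\int e^{H_p(x,y)/L}\,\mathring Q_{p+1,\theta_p^*}(x,dy)\le L$$
and, whenever $d(\theta,\theta_p^*)\le1/L$,
$$e^{-d(\theta,\theta_p^*)H_p}\,k_{p,\theta_p^*}\le k_{p,\theta}\le e^{d(\theta,\theta_p^*)H_p}\,k_{p,\theta_p^*}.$$

No differentiability is required, and the tuning may affect the fluctuations at first order. The next condition is used only for long horizons. It implies Assumptions 1–3.

**Assumption 4.** The model is non-adaptive, and
$$\eta_p\mathring Q_{p+1}=\eta_p(G_p)\,\eta_{p+1},\qquad\eta_p(G_p)\ge1/L,\qquad\eta_p(1-S_p)\ge1/L .$$
Moreover, for $p\le q\le n$ and bounded $g$ with $\eta_q(g)=0$,
$$\|\bar Q_{p,q}1\|\le L,\qquad\|\bar Q_{p,q}g\|\le Le^{-(q-p)/L}\|g\| .$$

**Example 2.1 (classical and asymmetric SMC).** In a non-adaptive model, $S_p=0$ gives multinomial resampling and $S_p=G_p$ gives the algorithm of [Du]. Assumptions 2 and 3 hold with $H_p=1$.

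Suppose in addition that the compatibility condition $\eta_p\dot Q_{p+1}=\eta_p\mathring Q_{p+1}$ of [Du] holds when $S_p=G_p$. Suppose also that $\kappa\le G_p\le1-\kappa$, and that both mutation kernels lie between $\kappa\pi_p$ and $\kappa^{-1}\pi_p$ for probability measures $\pi_p$ and some $\kappa>0$. Then $\bar Q_{p+1}$ is $G_p/\eta_p(G_p)$ times a Markov kernel with the same bounds. The standard Feynman-Kac contraction estimates [DM04, Chapter 4] give Assumption 4, with $L$ depending only on $\kappa$.

**Example 2.2 (adaptive tempering).** Let $S_p=0$, let $V\ge0$ be bounded, and fix $\kappa>0$. Take $\theta=(s,\beta)$ and $G_{p,\theta}=e^{-sV}$. The increment $s\in(0,1]$ solves the effective sample size equation
$$F(s,\mu):=\log\mu(e^{-2sV})-2\log\mu(e^{-sV})=\kappa,$$
with $s=1$ if there is no solution. The inverse temperature $\beta$ is the sum of the increments so far. Suppose that the $n$ limiting increments $s_p^*$ lie in $(0,1)$.

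With $\mu_t\propto e^{-tV}\mu$, we have
$$\partial_sF(s,\mu)=2\int_s^{2s}\operatorname{Var}_{\mu_t}(V)\,dt\ge cs\operatorname{Var}_\mu(V).$$
Hence Assumption 2 holds with $\mathcal Z_p=\{V,V^2,e^{-s_p^*V},e^{-2s_p^*V}\}$.

Let the mutation be a Metropolis step for the law proportional to $e^{-\beta V}\eta_0$, with an $\eta_0$-reversible proposal. Record the proposal and the acceptance bit in the state. Then $k_{p,\theta}$ is $e^{-sV}$ times the acceptance or rejection probability. Since $0\le\partial_\beta\log(1-e^{-\beta v})\le1/\beta$ for $v>0$, Assumption 3 holds with $H_p$ constant.

**Proposition 2.1.** *Under Assumptions 1–3, a run of size $N$ satisfies, for $p\le n$, $\|f\|\le1$ and $0\le t\le2$,*
$$\mathbf P\left(|\eta_p^N(f)-\eta_p(f)|>t\right)+\mathbf P\left(\max_{q<n}\Delta_q>t\right)\le Cn\,e^{-cNt^2}.$$
*Under Assumption 4, the constants depend only on $L$.*

The proof is in Section B.2.

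### 2.4 Genealogy and survival history

A run is a forest whose roots are the initial particles. Each vertex carries a state, and each non-root vertex is marked as a survivor or a newborn. A *subforest* is a set of vertices that contains the parent of each of its non-root members. We compare these forests with the following trees.

**Definition 2.2.** Let $z=(z_0,\dots,z_{n-1})$ be fixed controls and let $s\in\mathbf R$. We denote by $\mathbb T_z^s$ the law of the branching process whose root has law $\eta_0$ and in which an individual $x$ of generation $p<n$ has, independently:

- one survivor with probability $S_p(x)$, whose state has law $\dot M_{p+1}(x,\cdot)$;
- a Poisson process of newborns with intensity $e^s\Lambda_p^{z_p}(x,\cdot)$.

For a tree $\mathbf t$, let $|\mathbf t|$ be its number of vertices and $b(\mathbf t)$ its number of newborns. Put
$$\Xi(\mathbf t):=\sum_{p<n}\ \sum_{x\text{ in generation }p}\lambda_pG_{p,\theta_p}(x).$$
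Multiplying the Poisson likelihood ratios over the vertices gives
$$\frac{d\mathbb T_z^{s'}}{d\mathbb T_z^{s}}=\exp\left\{(s'-s)\,b-(e^{s'}-e^s)\,\Xi\right\}.\tag{2}$$
This ratio can be computed without knowing the mutation kernels.

## 3 Conversion of runs

We work in the setting of Theorem 1.1 and put
$$u:=\left(\frac{\varepsilon^2m}{n^2}\right)^{1/5},\qquad\delta:=\frac{\varepsilon}{8nu},\qquad r:=\frac{\delta}{4u},\qquad N_0:=\left\lceil\frac{\varepsilon N}{4}\right\rceil.\tag{3}$$
These numbers do not depend on the model. A population is *regular* if $\Delta_p\le r$ for all $p<n$.

The conversion has three stages.

1. Pruning a few newborns removes the interaction. It leaves independent trees whose birth rate is slightly too low to sustain a population of constant size.
2. Rejecting a few whole trees raises the birth rate of the remaining ones. This stage looks at the future of each family.
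3. The surplus of newborns allows us to replay the algorithm on any large group of trees.

### 3.1 From runs to independent trees

The trees need controls that are close to $z^*$ but do not depend on the trees themselves. We compute them from a small autonomous population.

**Definition 3.1.** The *pilot process* starts from $N_0$ independent roots with law $\eta_0$. Let $\hat z_p$ be the controls of its own empirical measures. An individual $x$ of generation $p$ has, independently, a survivor with probability $e^{-\delta}S_p(x)$ and a Poisson process of newborns with intensity $e^{-\delta}\Lambda_p^{\hat z_p}(x,\cdot)$. Survivors move with $\dot M_{p+1}$.

Both kinds of children are reduced by the same factor, so the normalized pilot population follows the original flow.

**Proposition 3.1.** *The pilot process is regular with probability at least $1-Cne^{-cu}$. Up to a total variation error $CnNe^{-cu}$, Algorithm 1 returns a pilot process and $N-N_0$ trees which, given the pilot, are independent with law $\mathbb T_{\hat z}^{-\delta}$.*

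### 3.2 Raising the birth rate

In the next two statements, $\hat z$ is a deterministic sequence with $D_p(\hat z_p)\le r$ for all $p<n$. We write $N_{\rm out}:=\sum_kN'_k$.

**Proposition 3.2.** *Applied to $N-N_0$ independent trees with law $\mathbb T_{\hat z}^{-\delta}$, Algorithm 2 returns $N_{\rm out}$ independent trees with law $\mathbb T_{\hat z}^{\delta}$, up to a total variation error $CNe^{-cu}$.*

### 3.3 From independent trees to runs

**Proposition 3.3.** *Applied to $N_{\rm out}$ independent trees with law $\mathbb T_{\hat z}^{\delta}$, Algorithm 3 returns independent runs of sizes $N'_1,\dots,N'_K$, up to a total variation error $CnNe^{-cu}$.*

These propositions are proved in Sections B.2–B.5. The main theorems follow in Section B.6.

## 4 Discussions

### 4.1 Necessary restrictions

For fixed $\varepsilon$ and under Assumption 4, the bound (1) tends to zero when $m\gg n^2\log^5(nN)$. Some dependence on both $n$ and $N$ is unavoidable. So is some knowledge of how the kernels respond to the tuning.

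**Proposition 4.1.** *In (i) and (ii), take $S_p=0$ and $G_p=1$.*

*(i) For $K\ge2$, a run of size $N$ contains $K$ disjoint runs with probability at most $3N/(n(K-1))$.*

*(ii) Fix $\kappa>0$. If every input run has at most $(1-\kappa)\log N'/\log\log N'$ particles, then the output of any procedure returning a subforest is at total variation distance $1-o(1)$ from a run of size $N'$, as $N'\to\infty$.*

*(iii) There are two models satisfying Assumptions 1–3, which differ only in how $\mathring M_{1,\theta}$ varies around $\theta_0^*$, such that no function of one run estimates the asymptotic variance consistently in both.*

The proof is in Section B.7. It also gives an example where Theorem 1.2 applies with a non-Gaussian limit. We do not know the optimal power of $n$, which lies between $1$ and $2$.

### 4.2 Other comments

**On averaging small runs.** For the algorithm of [Du], conditioning on the initial particles gives
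$$\mathbf E\,\gamma_1^s(f)=\eta_0\mathring Q_1f+\frac1s\,\eta_0\left(G_0\,(\dot Q_1-\mathring Q_1)f\right)$$
for a run of size $s$. The second term remains however many runs are averaged, and in general it dominates the standard error when $s\ll\sqrt N$. By Theorem 1.3, merging runs of size $\lceil\log^6N\rceil$ instead gives the central limit theorem of [Du, Theorem 2.2], with the same rate $\sqrt N$ and the same variance.

**On the scope.** The survival test and the survivors' kernel may not be tuned. Assumption 3 generally excludes indicator potentials with adaptive levels. We do not treat stratified or systematic resampling, or continuous time. The constants and logarithmic powers are not optimized. Where the estimators of [LW18, DG21, Du] apply, they remain the more direct way to estimate a variance.

## Appendices

## A Algorithms

The algorithms are applied in order, with the parameters (3). All auxiliary draws are independent, and $0/0:=0$. If $u<2$, the procedure returns the failure symbol.

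**Algorithm 1: Pruning.**

*Require:* the input runs.

*Result:* a pilot with controls $\hat z$, and $N-N_0$ further trees.

Keep all the roots. The first $N_0$ roots and their kept descendants form the pilot. For $p=0,\dots,n-1$, compute $\hat z_p$ from the pilot, and fail if the pilot or an input run stops. Then treat each input run as follows, where $z_p$ is its control and $\rho:=\sum_i(1-S_p(X_p^i))$.

1. Keep every survivor whose parent is kept. Inside the pilot, do so only with probability $e^{-\delta}$.
2. Draw $P\sim\mathrm{Poisson}(e^{-\delta/2}\rho)$. Fail if generation $p+1$ has fewer than $P$ newborns.
3. Consider the first $P$ newborns in slot order. Keep such a newborn $y$, if its parent $x$ is kept, with probability
$$1\wedge e^{-\delta/2}\,\frac{a_p^{\hat z_p}(x,y)}{a_p^{z_p}(x,y)}.$$

**Algorithm 2: Rejection of trees.**

*Require:* $\hat z$ and the $N-N_0$ trees.

*Result:* $N_{\rm out}$ trees.

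Accept each tree with probability $1\wedge e^{-\varepsilon/4}W$, where
$$W:=\exp\left\{2\delta b-(e^\delta-e^{-\delta})\,\Xi\right\}$$
is computed with the controls $\hat z$. Return the first $N_{\rm out}$ accepted trees, and fail if there are too few.

**Algorithm 3: Assembly.**

*Require:* $\hat z$ and the $N_{\rm out}$ trees.

*Result:* $K$ runs.

Assign $N'_k$ trees to output run $k$, in order, and place their roots in its slots. For each output run and $p=0,\dots,n-1$, do the following.

1. Compute its control $z_p$ from the particles in its slots, and stop it if Section 2.2 says so.
2. If the particle in a slot has a survivor, place that survivor in the slot.
3. Retain each newborn $y$ of a current particle $x$ with probability
$$1\wedge e^{-\delta/2}\,\frac{a_p^{z_p}(x,y)}{a_p^{\hat z_p}(x,y)}.$$
4. List the retained newborns in uniformly random order, and fill the vacant slots from this list. Fail if there are too few.

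## B Proofs

Put $r_0:=1/(16L^3)$. By enlarging $C$, we may assume in Propositions 3.1–3.3 that $u$ exceeds any fixed constant. We may therefore assume
$$u\ge2,\qquad r<r_0,\qquad r\le\tfrac12\min_p\eta_p(1-S_p),\qquad\varepsilon N\ge4 .$$
From (3), we also have
$$mr^2=u/1024,\qquad r\le\delta,\qquad\delta n\le1/16,\qquad\varepsilon N\ge m\ge u^5.\tag{4}$$

In Sections B.3–B.5, we compare each algorithm with an ideal version that may create *fictitious* particles by fresh simulation. The ideal version has exactly the desired law. The probability that the two versions differ then bounds the total variation error.

### B.1 Technical results

**Lemma B.1.** *Let $\Pi$ be a finite sum of independent point processes, each of which is Poisson or has at most one point. Suppose that $\rho:=\mathbf E\,\Pi(1)\in(0,\infty)$. For $\|f\|\le1$ and $0\le t\le2$,*
$$\mathbf P\left(|\Pi(f)-\mathbf E\,\Pi(f)|\ge t\rho\right)\le2e^{-t^2\rho/4},\tag{5}$$
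$$\mathbf P\left(\Pi(1)>0,\ \left|\frac{\Pi(f)}{\Pi(1)}-\frac{\mathbf E\,\Pi(f)}{\rho}\right|>t\right)\le4e^{-t^2\rho/64}.\tag{6}$$
*If $R$ is a sum of independent Bernoulli variables with mean $\rho$, and $P^\pm$ are Poisson with means $e^{\pm\delta/2}\rho$, where $0<\delta\le1$, then*
$$\mathbf P(P^->R)+\mathbf P(P^+<R)\le8e^{-c\delta^2\rho}.\tag{7}$$

*Proof.* A component of either kind, with mean measure $\upsilon$, has log-Laplace transform at most $\upsilon(e^{sf}-1)$. Since $e^x-1-x\le x^2$ for $|x|\le1$, we get
$$\log\mathbf E\,e^{s(\Pi(f)-\mathbf E\Pi(f))}\le s^2\rho\qquad(|s|\le1).$$
Markov's inequality with $s=\pm t/2$ gives (5).

Put $g=f-\mathbf E\,\Pi(f)/\rho$, so that $\|g\|\le2$ and $\mathbf E\,\Pi(g)=0$. The event in (6) implies $\Pi(1)\le\rho/2$ or $|\Pi(g)|\ge t\rho/2$. Applying (5) to both gives (6).

Each event in (7) forces one of the two variables to deviate from its mean by at least $\delta\rho/8$. Hence (7) also follows from (5). □

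**Lemma B.2.** *Uniformly in $x$, the following bounds hold.*

*(i) If $d(\theta,\theta_p^*)\le1/L$, then $|G_{p,\theta}(x)-G_{p,\theta_p^*}(x)|\le C\,d(\theta,\theta_p^*)$.*

*(ii) If $D_p(z)\le1/L$, then $\int|a_p^z-a_p^{z_p^*}|(x,y)\,\nu_p(x,dy)\le CD_p(z)$.*

*(iii) If $D_p(z),D_p(z')\le r$, then $\int(a_p^{z'}-e^{\delta/2}a_p^z)_+(x,y)\,\nu_p(x,dy)\le Ce^{-cu}$.*

*Proof.* Since $H_p\ge1$, the density $a_p^z$ lies between $e^{\pm D_p(z)H_p}a_p^{z_p^*}$. By convexity, $e^{sH_p}-1\le sLe^{H_p/L}$ for $0\le s\le1/L$. Integrating and using Assumption 3 gives (i) and (ii).

In (iii), we have $a_p^{z'}\le e^{2rH_p}a_p^z$, and $2ru=\delta/2$. So the integrand vanishes where $H_p\le u$. Since $r\le1/(2L)$, the integral is at most
$$\lambda_p^*\int_{\{H_p>u\}}e^{rH_p(x,y)}\,\mathring Q_{p+1,\theta_p^*}(x,dy)\le\lambda_p^*Le^{-u/(2L)}.\qquad\square$$

### B.2 Proof of Proposition 2.1 and regularity of the pilot

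We treat together a run, for which we take $m$ to be its size, and the pilot process. Let $Z_p$ be the population size, $\mu_p$ the empirical measure and $z_p$ the control. Consider the decreasing events
$$\Omega_p:=\{Z_q\ge m/8\text{ for }q\le p,\ \ \Delta_q\le r_0\text{ for }q<p\}.$$
Define the local errors
$$\xi_0:=\mu_0-\eta_0,\qquad\xi_{p+1}:=\mu_{p+1}-\mu_p(\dot Q_{p+1}+\Lambda_p^{z_p}).$$

Given the past, and if the population has not stopped, generation $p+1$ is a point process as in Lemma B.1. Its mean measure is $\rho\,\mu_p(\dot Q_{p+1}+\Lambda_p^{z_p})$, with $\rho=Z_p$ for a run and $\rho=e^{-\delta}Z_p$ for the pilot. Generation $0$ is an independent sample. Hence (6) gives
$$\|\xi_p(f)\mathbf 1_{\Omega_p}\|_\psi\le C\|f\|\,m^{-1/2}.\tag{8}$$
Put
$$e_p:=\sup_{\|f\|\le1}\|(\mu_p-\eta_p)(f)\mathbf 1_{\Omega_p}\|_\psi,\qquad d_p:=\|(\Delta_p\wedge r_0)\mathbf 1_{\Omega_p}\|_\psi,\qquad d_{-1}:=0 .$$
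We claim that
$$e_p\le Cm^{-1/2}\quad(p\le n),\qquad d_p\le Cm^{-1/2}\quad(p<n).\tag{9}$$

*Fixed horizon.* Add $S_p$ and $G_{p,\theta_p^*}$ to $\mathcal Z_p$, and set $\Delta_{-1}=0$. On $\Omega_p$, we have
$$\Delta_p\wedge r_0\le C\Big(\Delta_{p-1}+\sum_{\zeta\in\mathcal Z_p}|(\mu_p-\eta_p)(\zeta)|\Big).$$
When the bracket is small, this follows from Assumptions 1 and 2 and Lemma B.2(i). Otherwise it is trivial. Thus $d_p\le C(d_{p-1}+e_p)$. Moreover,
$$(\mu_{p+1}-\eta_{p+1})(f)=\xi_{p+1}(f)+(\mu_p-\eta_p)(\bar Q_{p+1}f)+\mu_p(\Lambda_p^{z_p}-\Lambda_p^{z_p^*})f.\tag{10}$$
By (8) and Lemma B.2(ii), $e_{p+1}\le C(m^{-1/2}+e_p+d_p)$. Induction gives (9).

*Under Assumption 4.* Let $\|f\|\le1$, $g=f-\eta_q(f)$ and $g_p=\bar Q_{p,q}g$. Then $\sum_{p\le q}\|g_p\|\le4L^2$. Iterating (10) gives, on $\Omega_q$,
$$(\mu_q-\eta_q)(f)=\sum_{p\le q}\xi_p(g_p)+\sum_{p<q}(\lambda_p-\lambda_p^*)\,\mu_p(\mathring Q_{p+1}g_{p+1}).$$
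We have $\eta_p(\mathring Q_{p+1}g_{p+1})=\eta_p(G_p)\eta_{p+1}(g_{p+1})=0$. Hence $\mu_p$ may be replaced by $\mu_p-\eta_p$ in the last sum. On $\Omega_q$, we also have $|\lambda_p-\lambda_p^*|\le2Lr_0$. Therefore
$$e_q\le Cm^{-1/2}+8L^3r_0\max_{p<q}e_p=Cm^{-1/2}+\tfrac12\max_{p<q}e_p .$$
Since there is no tuning parameter, $d_p\le Ce_p$. This proves (9) with constants depending only on $L$.

*Conclusion for a run.* Let $t<r_0$. If $p$ is the first index with $\Delta_p>t$, then $\Omega_p$ holds. So (9) gives
$$\mathbf P\left(\max_{p<n}\Delta_p>t\right)\le2ne^{-cmt^2}.$$
Decreasing $c$ extends this bound to $t\le2$. In particular $\mathbf P(\Omega_p^c)\le2ne^{-cm}$, and the bound on $e_p$ completes the proof of Proposition 2.1.

*Conclusion for the pilot.* Let $p$ be the first index with $\Delta_p>r$. By (9), the probability that $p$ exists and $\Omega_p$ holds is at most $2ne^{-cmr^2}$.

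If $\Omega_p$ fails, the population size has fallen below $m/8\le e^{-2\delta n}N_0$. There is then a first $q<p$ with $Z_{q+1}<e^{-2\delta}Z_q$. At that step $Z_q\ge m/8$, and $Z_{q+1}$ has conditional mean $e^{-\delta}Z_q$. By (5), this has probability at most $2ne^{-cm\delta^2}$.

By (4), both bounds are at most $2ne^{-cu}$. This proves the first assertion of Proposition 3.1. □

### B.3 Proof of Proposition 3.1

Condition on everything up to generation $p$. The transition of an input run can be realized from two independent ingredients:

- the survival tests and the survivors' moves;
- an infinite i.i.d. sequence $(A_l,Y_l)_{l\ge1}$ of parents and newborn states, drawn as in Section 2.2(ii).

If there are $R$ vacant slots, they receive the first $R$ pairs in slot order.

In the ideal version, we examine the first $P$ pairs even when $P>R$. They form a Poisson process, independent of the first ingredient. Since $\rho=\lambda_p\sum_iG_{p,\theta_p}(X_p^i)$, the children of particle $i$ in this process have intensity $e^{-\delta/2}\Lambda_p^{z_p}(X_p^i,\cdot)$, independently over $i$. After thinning, the newborns of a kept particle have intensity density
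$$e^{-\delta/2}a_p^{z_p}\wedge e^{-\delta}a_p^{\hat z_p}.$$
We add an independent Poisson process of fictitious newborns with intensity density
$$e^{-\delta}\left(a_p^{\hat z_p}-e^{\delta/2}a_p^{z_p}\right)_+.\tag{11}$$
The total intensity is then exactly $e^{-\delta}\Lambda_p^{\hat z_p}$. Fictitious particles, and kept particles of a stopped input run, receive all their children by fresh simulation from the desired offspring law.

Thus, given the whole past, the kept individuals reproduce independently. Those in the pilot follow Definition 3.1. The others follow Definition 2.2 with $s=-\delta$ and control $\hat z_p$. The pilot's transitions and the controls $\hat z_p$ depend on the pilot alone. Hence the ideal pilot is a pilot process and, given all of it, the other trees are independent with law $\mathbb T_{\hat z}^{-\delta}$.

It remains to compare the two versions. By Section B.2 and (4), the input runs and the ideal pilot are all regular, except with probability at most $CnNe^{-cu}$.

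Suppose that the two versions agree up to generation $p$, and that all these populations have $\Delta_p\le r$. In each input run, $\rho\ge cm$. By (7), the conditional probability that $P>R$ in some run is at most $CNe^{-cu}$. There are at most $N$ kept particles, so by Lemma B.2(iii) the expected number of points from (11) is at most $CNe^{-cu}$. If neither event occurs, the versions agree in generation $p+1$. Summing over $p$ finishes the proof. □

### B.4 Proof of Proposition 3.2

Write $\mathbb T^\pm:=\mathbb T_{\hat z}^{\pm\delta}$.

*Step 1: the size of a tree.* Under $\mathbb T^+$, the mean offspring kernel is $\Gamma_{p+1}:=\dot Q_{p+1}+e^\delta\Lambda_p^{\hat z_p}$. Its products satisfy $\|\Gamma_{p,q}1\|\le C_1$ for a constant $C_1\ge1$. For fixed $n$, this follows from $\hat\lambda_p\le e\lambda_p^*$. Under Assumption 4, it follows from $\Gamma_{p+1}\le e^{\delta+r}\bar Q_{p+1}$ and (4).

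Put $\tau:=1/(2eC_1n^2)$. Let $\phi_p(x)$ be the logarithm of $\mathbf E\,e^{\tau|\mathbf t|}$ for the subtree of an individual $x$ of generation $p$. Then $\phi_n=\tau$, and
$$\phi_p\le\tau+\Gamma_{p+1}(e^{\phi_{p+1}}-1).$$
Suppose that $\phi_q\le1/n$ for all $q>p$. Then $e^{\phi_q}-1\le(1+1/n)\phi_q$, and iteration gives
$$\phi_p\le\tau\sum_{q=p}^n(1+1/n)^{q-p}\,\Gamma_{p,q}1\le\tau eC_1(n+1)\le1/n .$$
By backward induction, $\mathbb T^+(e^{\tau|\mathbf t|})\le e$. Since $\Xi\le C|\mathbf t|$, we obtain
$$\mathbb T^+(\Xi>n^2u/8)\le Ce^{-cu}.\tag{12}$$

*Step 2: the likelihood ratio.* By (2), $W=d\mathbb T^+/d\mathbb T^-$, and $\log W\le2\delta(b-\Xi)$. Hence $W>e^{\varepsilon/4}$ implies $b-\Xi>nu$.

Take $t=1/n\ge\delta$. By (2) again, the variable
$$U:=\exp\left\{tb-(e^t-1)e^\delta\,\Xi\right\}$$
has mean one under $\mathbb T^+$. Since $t\le1$,
$$(e^t-1)e^\delta-t\le e^{2t}-e^t-t\le4t^2 .$$
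On the event $\{b-\Xi>nu,\ \Xi\le n^2u/8\}$, we therefore have $\log U\ge u-u/2$. Markov's inequality and (12) give
$$\pi:=\mathbb T^+(W>e^{\varepsilon/4})\le Ce^{-cu}.$$

*Step 3: rejection.* One trial produces an accepted tree according to the sub-probability $\mathbb T^-\wedge e^{-\varepsilon/4}\mathbb T^+$. This measure is dominated by $e^{-\varepsilon/4}\mathbb T^+$, and the missing mass is at most $\pi$. At a total variation cost $N\pi$, we may thus assume that each trial succeeds with probability $e^{-\varepsilon/4}$ and then yields a tree with law $\mathbb T^+$.

The number of rejections is then binomial with mean at most $\varepsilon N/4$. It exceeds $\varepsilon N/2$ with probability at most $e^{-\varepsilon N/12}$. Otherwise, since $N_0\le\varepsilon N/2$, at least $(1-\varepsilon)N$ trials succeed. Completing the list with fictitious trees when needed gives exactly $N_{\rm out}$ independent trees with law $\mathbb T^+$. The result follows from (4). □

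### B.5 Proof of Proposition 3.3

Consider one output run, and condition on its construction up to generation $p$. That construction has examined only generations $0,\dots,p$ of its trees. Hence the current particles reproduce independently as in Definition 2.2.

Their survivors already have the law required in Section 2.2(i). After thinning, their newborns have intensity density $e^\delta a_p^{\hat z_p}\wedge e^{\delta/2}a_p^{z_p}$. In the ideal version, we add fictitious newborns with intensity density
$$e^{\delta/2}\left(a_p^{z_p}-e^{\delta/2}a_p^{\hat z_p}\right)_+.\tag{13}$$
The pairs (parent, state) now form a Poisson process, independent of the survivors, in which parent $i$ has intensity $e^{\delta/2}\Lambda_p^{z_p}(X_p^i,\cdot)$. Its total mass is $e^{\delta/2}\rho$, where $\rho=\sum_i(1-S_p(X_p^i))$ is the expected number of vacant slots.

Listed in random order, and given their number, these pairs are i.i.d. with the law in Section 2.2(ii). We extend the list to an infinite i.i.d. sequence by fictitious draws, and give each fictitious particle a fresh subtree. Filling the vacant slots from this sequence performs exactly one transition of a run. Different output runs use disjoint trees and independent draws. So the ideal outputs are independent runs of the prescribed sizes.

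By Proposition 2.1 and (4), they are all regular, except with probability at most $CnNe^{-cu}$. At a step with $\Delta_p\le r$, we have $\rho\ge cm$. By (7), the finite list is too short with conditional probability at most $Ce^{-cu}$. By Lemma B.2(iii), the expected number of points from (13) in run $k$ is at most $CN'_ke^{-cu}$. Summing over $p$ and $k$ finishes the proof. □

### B.6 Proofs of Theorems 1.1–1.3

*Proof of Theorem 1.1.* A randomized map does not increase total variation distance. By Proposition 3.1, at a cost $CnNe^{-cu}$, we may replace the output of Algorithm 1 by its ideal version and assume that the pilot is regular. Conditionally on the pilot, Propositions 3.2 and 3.3 apply, and their target law does not depend on the pilot. Adding the errors gives (1). The three algorithms only discard or relabel vertices, so the outputs are disjoint subforests. □

*Proof of Theorem 1.2.* Set $T^{(k)}=0$ on failure. Here $m=N'$, so the bound (1) tends to zero. Up to a vanishing total variation error, the variables $Y_k:=(N')^h(T^{(k)}-T_\infty)$ are i.i.d., and their common law tends to $\mathcal L$. Since $K\to\infty$, Chebyshev's inequality shows that their empirical law tends to $\mathcal L$ in probability.

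Replacing $T_\infty$ by $T_N$ shifts every $Y_k$ by $(N'/N)^hN^h(T_N-T_\infty)$, which tends to zero in probability. This proves the first claim. It does not require $T_N$ to be independent of the extracted runs.

Suppose that the distribution function $F$ of $\mathcal L$ is continuous. The empirical distribution function then converges uniformly in probability, so $F(\hat q_\alpha)\to\alpha$ in probability. Also, $F(N^h(T_N-T_\infty))$ converges in law to the uniform distribution on $[0,1]$. This gives the coverage statement.

For (ii), $T_N$ is bounded. By Proposition 2.1 and Lemma B.2(i), $\mathbf E|T_N-T_\infty|^4=O(N^{-2})$. Hence $N\operatorname{Var}(T_N)$ tends to the variance of $\mathcal L$. For i.i.d. $Y_k$, the sample variance has mean $N'\operatorname{Var}(T_{N'})$ and variance $O(1/K)$, which proves (ii). □

*Proof of Theorem 1.3.* Take $\varepsilon=(\log^5N/s)^{1/4}\wedge1/2$ and $N'=\lfloor(1-\varepsilon)N\rfloor$. Then $\varepsilon\to0$, and $m\ge\varepsilon s$ for large $N$. Consequently,
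$$\frac{\varepsilon^2m}{\log^5N}\ge\left(\frac{s}{\log^5N}\right)^{1/4}\longrightarrow\infty .$$
The bound (1) is therefore $o(N^{-A})$ for every $A$. The same choice of $\varepsilon$ works for any conversion in which all input and output runs have at least $s$ particles. □

### B.7 Proof of Proposition 4.1

(i) Let $A_j$ be the number of ancestors of generation $n$ in generation $n-j$. Given $A_j=a$, Bonferroni's inequality and $a\le N$ give
$$\mathbf E[A_{j+1}\mid A_j=a]=N\left(1-(1-1/N)^a\right)\le a-\frac{a(a-1)}{3N}.$$
By Jensen's inequality, $x_j:=\mathbf EA_j-1$ satisfies $x_{j+1}\le x_j-x_j^2/(3N)$. Hence $x_n\le3N/n$. The existence of $K$ disjoint runs requires $A_n\ge K$, and Markov's inequality gives the claim.

(ii) The offspring numbers of the roots in a run of size $N'$ are the occupancies of $N'$ balls thrown uniformly into $N'$ bins. Their maximum is $(1+o(1))\log N'/\log\log N'$ with probability tending to one [RS98]. No input particle has more children than the size of its run, which proves the claim.

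(iii) Take $n=1$, $S_0=0$, $G_0=1$ and $E_0=E_1=\{-1,1\}$. Let $\eta_0$ be uniform, $f(x)=x$, and $\theta_0=\eta_0^N(f)$. Let $\mathring M_{1,\theta}(x,\cdot)$ be the law on $\{-1,1\}$ with mean $\kappa\theta$, where $\kappa\in\{0,1/2\}$. Assumptions 1–3 hold in both models. The conditional central limit theorem gives
$$\sqrt N\,\eta_1^N(f)\xrightarrow{\ \mathrm d\ }\mathcal N(0,1+\kappa^2).$$
The Kullback-Leibler divergence of the run with $\kappa=1/2$ from the run with $\kappa=0$ is at most $N\,\mathbf E(\theta_0/2)^2=1/4$. By Pinsker's inequality, the two laws remain within total variation distance $8^{-1/2}$. An estimator consistent in both models would distinguish them with probability tending to one, which is impossible. □

If the mean in (iii) is $|\theta|/2$ instead, Assumptions 1–3 still hold. The limit is then $Y+|Y'|/2$, with $Y,Y'$ independent standard normal variables. This law is not Gaussian, and Theorem 1.2 estimates it consistently.
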